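# Limits on the Gain Update Rate in SDP-Based Control of Unknown Switched Linear Systems from Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how often the feedback gain of an unknown switched linear system with $n$ states and $m$ inputs can be recomputed from noisy closed-loop data. The controller solves a regularized semi-definite program (SDP) on a sliding window every $h$ steps and saturates the resulting gain. It also adds a pre-designed dither whose size is at most proportional to the state. Suppose that $m\le h\le n$ and that the dither excites all inputs. We show that, for every controllable plant and every sufficiently large saturation level, arbitrarily small disturbances drive the state from rest beyond any given bound. They steer the gain so that it cancels the dither, while the SDP is feasible, the data have full rank, and the gain stays bounded. In contrast, for $h\ge n+1$, finitely many controllable modes, and slow switching, a suitably tuned controller of the same form is exponentially input-to-state stable under all bounded disturbances. For single-input systems, the threshold $n+1$ is therefore exact within this controller class.

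## 1 Introduction

The fundamental lemma of Willems et al. (2005) allows a sufficiently rich trajectory to stand in for a model of a linear system. Building on it, De Persis and Tesi (2021) computed a linear quadratic regulator (LQR) from noisy data through a regularized semi-definite program (SDP). When the plant switches between unknown modes, such a design must be repeated during operation. The data then come from the closed loop, and each gain affects the information from which the next one is computed.

Several online schemes deal with this coupling. Rotulo et al. (2022) treated noise-free switched systems by solving an SDP at every step and adding a state-proportional signal, selected online to preserve excitation. Eising et al. (2023) combined mode detection with data recorded in advance for each mode. For time-varying systems, Liu, Chen and Eising (2024) held the gain for longer than the data window and assumed that the design remains feasible. Wang et al. (2026) studied online input design under bounded disturbances.

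Our starting point is Liu et al. (2023). Their Remark 3.1 argues, through a scalar record of five samples, that noise can destroy the rank of the data under dithered feedback. Their controller therefore opens the loop for $N=(n+1)m+n$ steps after each detected switch, and their main theorem asserts input-to-state practical stability (ISpS) for small noise. A brief loss of rank does not imply instability, however. It leaves open whether a richer dither, a longer window, or gain saturation would allow the gain to be updated at every step.

The known negative results do not answer this question. Zeng et al. (2024) showed that, under Gaussian noise, the unregularized SDP returns the zero gain, and the regularized one does so in the limit of long records. Sasahara (2023) constructed destabilizing perturbations of recorded data. Both concern a single offline design. Bursting in adaptive control (Anderson, 1985) arises when excitation is missing, and dither is its usual remedy.

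We show that noise can defeat this remedy by acting through the gain updates, and we determine how slow the updates must be to prevent it. The contributions concern pre-designed dither of at most state-proportional size, with the gain updated every $h$ steps.

- **c1)** Let $m\le h\le n$ and let the dither excite all inputs. For every controllable plant, every window length $T\ge 2N-1$, and every sufficiently large saturation level, ISpS fails at every positive noise level (Theorem 3.1).
- **c2)** For $m=1$, this holds for every dither that is not eventually zero and every finite saturation level above an explicit value. The offending disturbances form a set of positive measure (Theorem 3.2).
- **c3)** For $h\ge n+1$ and slow switching, a suitable choice of window, saturation level, dither, and regularization gives exponential input-to-state stability. The loop is never opened, and there is no offset or restriction on the noise level (Theorem 3.3). On a two-mode example, the two bounds meet (Section 4).

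Freezing a controller over blocks to retain excitation is a classical idea (Anderson and Johnstone, 1985; Elliott et al., 1985). Pulses were used as exciting inputs by Alsalti et al. (2023), and a characteristic-polynomial proof of the fundamental lemma appears in Berberich et al. (2023). Contribution c3) draws on these ideas. To our knowledge, the lower bounds and the exact threshold are new.

*Notation:* A prime denotes transposition, and $\|\cdot\|$ is the Euclidean or spectral norm. The smallest singular value is $\underline\sigma(\cdot)$, and $\mathbf e_i$ is the $i$-th unit vector. For $X$ of full row rank, $X^\dagger=X'(XX')^{-1}$. We write $\|d\|_\infty=\sup_k\|d(k)\|$ and $\mathbb N=\{0,1,\dots\}$.

## 2 Preliminaries and Problem Formulation

### 2.1 Data-driven LQR design

Let $U\in\mathbb R^{m\times T}$ and $X,X^+\in\mathbb R^{n\times T}$ with $T>n$, and let $\alpha>0$. The SDP of De Persis and Tesi (2021), used online by Liu et al. (2023), is

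$$
\begin{aligned}
\min_{Q,P,L,V}\quad&\operatorname{tr}P+\operatorname{tr}L+\alpha\operatorname{tr}V\\
\text{subject to}\quad&X^+QP^{-1}Q'(X^+)'-P+I\preceq0,\quad P\succeq I,\quad XQ=P,\\
&L\succeq UQP^{-1}Q'U',\quad V\succeq QP^{-1}Q'.
\end{aligned}\tag{1}
$$

An optimal solution defines the gain $K^*=UQP^{-1}$. The following facts are essentially known; for (i), compare van Waarde et al. (2020). All lemmas are proved in Appendix A.

**Lemma 2.1.**

(i) SDP (1) is feasible if and only if some $G$ satisfies $XG=I$ with $X^+G$ Schur stable.

(ii) The feasible data form an open set. On it, $K^*$ is unique and continuous in $(U,X,X^+,\alpha)$.

(iii) If the data are feasible and $\eta'U=\zeta'X$, then $\eta'K^*=\zeta'$.

### 2.2 Switched system and problem formulation

Consider

$$x(k+1)=A_{\sigma(k)}x(k)+B_{\sigma(k)}u(k)+d(k),\tag{2}$$

with $x(k),d(k)\in\mathbb R^n$ and $u(k)\in\mathbb R^m$. The signal $\sigma$ has dwell time $\tau$ if time $0$ and the switching instants are at least $\tau$ steps apart.

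**Assumption 2.1 (Modes).** There are finitely many modes $(A_i,B_i)$, all controllable. The controller has no access to the modes or to $\sigma$.

The window at time $k$ is $\{k-T,\dots,k-1\}$. The matrices $U_k$, $X_k$, $X_k^+$ have the columns $u(j)$, $x(j)$, $x(j+1)$ for $j$ in this window. Negative indices refer to an initial buffer, which may be arbitrary. The usual rank condition is

$$\operatorname{rank}W_k=n+m,\qquad W_k:=\begin{bmatrix}U_k\\X_k\end{bmatrix}.\tag{3}$$

We study the control law

$$u(k)=K(k)x(k)+\epsilon(k)\,g(\|x(k)\|).\tag{4}$$

At each *update time* $k\in h\mathbb N$, SDP (1) is formed from $(U_k,X_k,X_k^+)$ with $\alpha=a(\|x(k)\|)$. If $\alpha>0$ and the SDP is feasible, then

$$K(k)=\operatorname{sat}(K^*):=K^*/\max\{1,\|K^*\|/\kappa\}.\tag{5}$$

In all other cases $K(k)=K(k-1)$. Here $\kappa\in(0,\infty]$ and $\|K(-1)\|\le\kappa$.

**Assumption 2.2 (Data length).** As in Liu et al. (2023), $T\ge2N-1$ with $N=(n+1)m+n$.

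**Assumption 2.3 (Dither and weight).** The sequence $\epsilon$ is fixed in advance, and $\|\epsilon(k)\|\le\delta$. The functions $g$ and $a$ are continuous on $[0,\infty)$, with $0<g(v)\le v$ and $a(v)>0$ for $v>0$.

The choice $h=1$, $g(v)=v$, $\kappa=\infty$, and constant $a$ gives the law discussed in Remark 3.1 of Liu et al. (2023), with the dither fixed in advance.

**Definition 2.1.** The closed loop is *ISpS at noise level* $\bar d>0$, for a given dwell time, if there are $\phi\in\mathcal{KL}$, $\psi\in\mathcal K$, and $c\ge0$ such that

$$\|x(k)\|\le\phi(\|x(0)\|,k)+\psi(\|d\|_\infty)+c$$

for all $k$, all initial data, all switching signals with that dwell time, and all $d$ with $\|d\|_\infty\le\bar d$.

**Problem 1.** For which holding times $h$ can the controller (4)–(5) be ISpS at some positive noise level?

## 3 Gain Holding and Robustness to Noise

Assumptions 2.1–2.3 hold throughout. In Sections 3.1–3.3, a single mode $(A,B)$ stays active, so the lower bounds apply for every dwell time.

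### 3.1 Sensitivity of the SDP gain

When the data nearly follow an expanding autonomous system, assigning the SDP gain amounts to solving a nearly linear equation.

**Lemma 3.1.** Let all eigenvalues of $\Lambda$ have modulus greater than one. Fix $\bar U$, a matrix $\bar X$ of rank $n$, a weight $\bar\alpha>0$, and a gain $\bar K$. Write $R=X^+-\Lambda X$ and $\Pi=I-X^\dagger X$. On the set of feasible data with $(U,X,R,\alpha)$ near $(\bar U,\bar X,0,\bar\alpha)$, there is a continuous matrix function $H=O(\|R\|^2)$ such that

$$K^*=\bar K\iff U\Pi R'=H.\tag{6}$$

The target $\bar K$ enters (6) only through the second-order term. This is why a tiny residual $R$ can select the gain. The difficulty is that successive windows overlap, so one residual sequence must solve (6) at many updates at once.

### 3.2 Cancellation of the dither

The inputs are causal functions of the states. Hence every state sequence starting at $x(0)$ is produced by exactly one disturbance, namely $d(j)=x(j+1)-Ax(j)-Bu(j)$. We may therefore choose the states first and bound $d$ afterwards.

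Take $K_0$, $\xi$, and $\lambda>1$ such that

$$\Lambda:=A+BK_0,\qquad\Lambda^n=\pm\lambda^nI,\qquad(\Lambda,\xi)\text{ is controllable}.\tag{7}$$

Let $C$ have the columns $\Lambda^i\xi/\|\Lambda^i\xi\|$ for $0\le i<n$, and set

$$\kappa_*(K_0,\xi):=\|K_0\|+\sqrt n\,\delta\,\|C^{-1}\|.\tag{8}$$

This number does not change when $\xi$ is scaled.

Fix an update time $k_0>T$, and put $j_0=k_0-T$ and $k_l=k_0+lh$. Given a history $x(0),\dots,x(j_0-1)$, continue it by

$$x(j_0)=\xi,\qquad x(j+1)=\Lambda x(j)+r(j).\tag{9}$$

For $r=0$, the states are $z(j):=\Lambda^{j-j_0}\xi$. Any $n$ consecutive ones form a basis. The disturbance required for (9) is

$$d(j)=r(j)+B\big(K_0x(j)-u(j)\big),\qquad j\ge j_0.\tag{10}$$

We call the history *primed* if it has the following two properties.

- **(P1)** The inputs $u(j)$, $j_0\le j<k_0$, are continuous functions of $r$ near $r=0$.
- **(P2)** For $r=0$, the rank condition (3) holds at $k_0$.

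For a primed history, let $\bar u(j)$, $j_0\le j<k_0$, be the inputs at $r=0$. Fix $p\ge1$, and extend them by

$$\bar u(j)=K_0z(j)+e(j),\qquad k_0\le j<k_p,$$

where $e$ is to be chosen. Let $\bar U_l$ and $\bar X_l$ collect $\bar u$ and $z$ over the window at $k_l$. Put $\bar\Pi_l=I-\bar X_l^\dagger\bar X_l$ and $Z_l=\bar U_l\bar\Pi_l$. For a scalar sequence $\rho$ on $\{j_0,\dots,k_p-1\}$, let $\rho_l\in\mathbb R^T$ be its restriction to that window.

**Lemma 3.2.** Let $m\le h\le n$ and let the history be primed. There are arbitrarily small $e$ for which:

(i) the map $\rho\mapsto(Z_l\rho_l)_{0\le l<p}$ is onto $\mathbb R^{mp}$;

(ii) its kernel contains a sequence $\rho$ with $\bar\Pi_l\rho_l\ne0$ for all $l<p$.

Property (ii) will keep every SDP feasible, and property (i) will absorb the higher-order terms in (6).

**Lemma 3.3.** Let $m\le h\le n$ and let the history be primed. For every $p\ge1$ and $0<\beta<\kappa-\kappa_*(K_0,\xi)$, there is $r$ with $\|r\|_\infty\le\beta$ such that the closed loop satisfies

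$$\|u(j)-K_0x(j)\|\le\beta,\qquad k_0\le j<k_p.\tag{11}$$

At each of $k_0,\dots,k_{p-1}$, the SDP is feasible, (3) holds, and $\|K^*\|\le\kappa_*(K_0,\xi)+\beta$.

Thus the input stays within $\beta$ of a destabilizing linear feedback, although the dither term in (4) may grow exponentially with the state.

### 3.3 Instability under fast updates

It remains to reach a primed history with small noise. The dither itself will supply property (P2).

**Theorem 3.1.** Let $m\le h\le n$, let $(A,B)$ be any controllable pair, and let $x(0)=0$. Suppose that, for some update time $k_0\ge2T$, the vectors $\epsilon(j)$ with $k_0-T+2n\le j<k_0$ span $\mathbb R^m$. Then there is $\kappa_0<\infty$ with the following property. For all $\kappa\in[\kappa_0,\infty]$, $\bar d>0$, and $M>0$, there are a disturbance and a time $k$ such that

$$\|d\|_\infty\le\bar d,\qquad\|x(k)\|>M,\qquad\|K(j)\|\le\kappa_0\ \text{ for }j<k.$$

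At every update in $[k_0,k)$, the SDP is feasible and (3) holds. In particular, the closed loop is not ISpS at any noise level.

**Proof.** Choose $K_0$ so that $\Lambda$ has characteristic polynomial $w^n-2^n$. Its roots are distinct, so $(\Lambda,\xi_1)$ is controllable for some $\xi_1$. Let $\xi=s\xi_1$ with $s>0$. We run the controller with $\kappa=\infty$ and check that its gains stay below a fixed $\kappa_0$. Take $x(j)=0$, and hence $u(j)=0$, for $0\le j<j_0$.

*Step 1: The history is primed.* At updates in $[j_0,j_0+n)$, the matrix $X_k$ has fewer than $n$ nonzero columns. The SDP is then infeasible for every $r$, and the gain is retained.

At updates in $[j_0+n,k_0)$ and for $r=0$, we have

$$\operatorname{rank}X_k=n,\qquad X_k^+=\Lambda X_k+\xi\iota',\qquad X_k\iota=0,\tag{12}$$

where the unit vector $\iota$ selects the column $j_0-1$. The matrix $G=X_k^\dagger+\iota f'$ gives $X_kG=I$ and $X_k^+G=\Lambda+\xi f'$, which is Schur stable for some $f$. These SDPs are therefore feasible. Lemma 2.1(ii) and induction over time give (P1).

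Suppose that (P2) fails. Then $\eta'u(j)=\zeta'z(j)$ on $[j_0,k_0)$ for some $\zeta$ and some $\eta\ne0$. The same relation holds for the zero samples before $j_0$. The first update in $[j_0+n,k_0)$ occurs before $j_0+2n$, so Lemma 2.1(iii) gives $\eta'K(j)=\zeta'$ on $[j_0+2n,k_0)$. By (4), $\eta'\epsilon(j)=0$ on that interval, contrary to the spanning assumption.

*Step 2: The gains before $k_0$ are bounded uniformly in $s$.* Those before $j_0+n$ do not depend on $s$. At a later update with $r=0$, divide the data by $s$ and $\alpha$ by $s^2$. This leaves $K^*$ unchanged and makes $X$ and $X^+$ independent of $s$. Comparison with the feasible point from Step 1 shows that the optimal $G=QP^{-1}$ satisfies

$$\|UG\|^2+\alpha\|G\|^2\le c\,(1+\|U\|^2+\alpha),$$

with $c$ independent of $s$. Use the first term on the left if $\alpha\le1$, and the second if $\alpha>1$. In both cases $\|K^*\|\le c'(1+\|U\|^2)$. Also,

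$$\|u(j)\|/s\le(\|K(j)\|+\delta)\|\Lambda^{j-j_0}\xi_1\|.$$

Induction over the finitely many updates now gives a bound $\kappa_1$ on all gains before $k_0$. Set $\kappa_0=1+\max\{\kappa_1,\kappa_*(K_0,\xi_1)\}$.

*Step 3: Choice of the disturbance.* Choose $s$ so small that

$$\|\xi\|<\bar d/2,\qquad\|B\|(\|K_0\|+\kappa_0+\delta)\|z(j)\|<\bar d/2\quad(j_0\le j<k_0).\tag{13}$$

Next choose $p$ with $\|z(k_p)\|>2M$, and apply Lemma 3.3.

As $\beta\to0$, the states on $[j_0,k_p]$ tend to $z$. For small $\beta$, all gains before $k_p$ therefore have norm at most $\kappa_0$, and $\|x(k_p)\|>M$. The disturbance is zero before $j_0-1$ and equals $\xi$ at $j_0-1$. It has norm less than $\bar d$ on $[j_0,k_0)$ by (10) and (13), and on $[k_0,k_p)$ by (10) and (11). Set it to zero afterwards. Saturation at any level $\kappa\ge\kappa_0$ does not alter this trajectory up to time $k_p$. ∎

For a single input, the saturation level can be made explicit and the construction survives small perturbations. If a scalar dither is not eventually zero, then at least one sign $\chi\in\{1,-1\}$ satisfies

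$$\epsilon(j)\ne0\quad\text{and}\quad\chi\,\epsilon(j)\epsilon(j-n)\le0\tag{14}$$

for infinitely many $j$.

**Theorem 3.2.** Let $m=1$ and $h\le n$, let $(A,B)$ be any controllable pair, and let $x(0)=0$. Suppose that $\epsilon$ is not eventually zero, and take $\chi$ as above. Fix $\lambda>1$, and let $K_0$ give $A+BK_0$ the characteristic polynomial $w^n-\chi\lambda^n$. Assume $\kappa_*(K_0,B)<\kappa<\infty$. Then, for all $\bar d>0$ and $M>0$, there is a time $k$ such that

$$\big\{(d(0),\dots,d(k-1)):\ \max_j\|d(j)\|\le\bar d,\ \|x(k)\|>M\big\}$$

has positive Lebesgue measure.

**Proof.** Take $j_*\ge2T$ satisfying (14), and let $k_0$ be the first update time after $j_*$. Let $\xi=sB$, so that (7) holds. Choose $s>0$ to satisfy (13) with $\kappa$ in place of $\kappa_0$, and choose $p$ with $\|z(k_p)\|>2M$.

For $\nu>0$, let $\mathcal Q_\nu$ be the set of histories $(x(1),\dots,x(j_0-1))$ such that all states have norm less than $\nu$ and the matrix

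$$[x(j_0-n)\ \cdots\ x(j_0-1)]\,[x(j_0-n-1)\ \cdots\ x(j_0-2)]^{-1}$$

exists and is Schur stable. This set is open. It is nonempty, since a history may end with $\frac\nu2\mathbf e_1,\dots,\frac\nu2\mathbf e_n,0$.

*Step 1: For small $\nu$, every history in $\mathcal Q_\nu$ is primed.* The windows of the updates in $[j_0,j_0+n)$ contain the $n$ columns just used, so their SDPs are feasible by Lemma 2.1(i). For small $\nu$ and $r$, the updates in $[j_0+n,k_0)$ are feasible by (12) and openness. This gives (P1).

Suppose that (P2) fails for a sequence of histories with $\nu\to0$. The gains are bounded by $\kappa$, so we may pass to a subsequence along which they converge. In the limit, the samples on $[0,j_0)$ vanish, and $u(j)=\zeta'z(j)$ on $[j_0,k_0)$ for some $\zeta$.

By (12) and Lemma 2.1(ii)–(iii), the limiting gain equals $\operatorname{sat}(\zeta')$ throughout $[j_0+2n,k_0)$. On this interval,

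$$\epsilon(j)\,g(\|z(j)\|)=\big(\zeta'-\operatorname{sat}(\zeta')\big)z(j).$$

The interval contains both $j_*$ and $j_*-n$, because $j_*\ge k_0-n$ and $T\ge4n+1$. Since $z(j_*)=\chi\lambda^nz(j_*-n)$, the number $\epsilon(j_*)$ is a positive multiple of $\chi\epsilon(j_*-n)$. This contradicts (14).

*Step 2: Positive measure.* Decrease $\nu$ so that all disturbances before $j_0$ have norm less than $\bar d$. Fix a history in $\mathcal Q_\nu$. As in Step 3 of the preceding proof, Lemma 3.3 gives a continuation $x(j_0),\dots,x(k_p)$ with

$$\|d(j)\|<\bar d\quad(j<k_p),\qquad\|x(k_p)\|>M.$$

Every update in $[j_0,k_p)$ is feasible and has $\alpha>0$. By Lemma 2.1(ii), these strict inequalities hold on an open set of continuations.

The controller is Borel measurable, so Tonelli's theorem shows that the state sequences satisfying the inequalities have positive measure. The map from states to disturbances has the triangular form $d(j)=x(j+1)-f_j(x(1),\dots,x(j))$. It is therefore a bijection that preserves Lebesgue measure. ∎

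**Remark 3.1 (Initial data and random noise).** Good offline data do not prevent the failure. The initial buffer may consist of $N$ strongly exciting noise-free samples, followed by samples that steer the state to zero. The condition $x(0)=0$ is also mild. If the noise-free trajectory approaches the origin, a small disturbance sets the state to zero, and Theorem 3.2 applies from the next update.

Nor must the disturbance anticipate the dither. In the setting of Theorem 3.2, independent noise that is uniform on any ball about the origin makes the state exceed any given level with positive probability. We give no estimate of this probability, which may be very small.

### 3.4 Stability analysis

One more step of holding changes the outcome. For $h\ge n+1$, take

$$g(v)=v,\qquad\epsilon(k)=\begin{cases}\delta\,\mathbf e_{1+(l\bmod m)},&k=lh+n,\ l\in\mathbb N,\\0,&\text{otherwise}.\end{cases}\tag{15}$$

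Each pulse follows $n$ undithered steps under the same gain. By the Cayley–Hamilton theorem, no choice of that gain can conceal it.

**Lemma 3.4.** Let $h\ge n+1$, $T\ge(m+1)h$, and $\kappa<\infty$, and use (15) with $\delta>0$. For every $\theta>0$ there is $\gamma>0$ with the following property. Let $k\ge T$ be an update time whose window is generated by one mode. If $\|x(k)\|>\theta\|x(k-T)\|$ and $\|d(j)\|\le\gamma\|x(k)\|$ on the window, then $\underline\sigma(W_k)\ge\gamma\|x(k)\|$.

For $h=n+1$, the condition on $T$ reads $T\ge N+1$ and already follows from Assumption 2.2.

Let $K_i^{\rm lqr}$ be the LQR gain of mode $i$ for identity weights. The next lemma is a continuity statement in the spirit of De Persis and Tesi (2021).

**Lemma 3.5.** For every $\beta>0$ there is $\omega>0$ with the following property. Let $X^+=A_iX+B_iU+D$, $W=[U'\ X']'$, and $\alpha>0$. If $\|D\|^2\le\omega\alpha$ and $\alpha\le\omega\,\underline\sigma(W)^2$, then (1) is feasible and $\|K^*-K_i^{\rm lqr}\|\le\beta$.

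**Theorem 3.3.** Let $h\ge n+1$, $T\ge(m+1)h$, and $\max_i\|K_i^{\rm lqr}\|<\kappa<\infty$, and use (15). There are $\bar\delta>0$, $\bar\tau$, and $\mu\in(0,1)$ such that the following statements hold for every $\delta\in(0,\bar\delta]$.

(i) Let $a(v)=\alpha_0v^2$ with $\alpha_0>0$ sufficiently small. Then there is $c$ such that every bounded disturbance gives

$$\|x(k)\|\le c\mu^k\|x(0)\|+c\|d\|_\infty.$$

(ii) Let $a\equiv\alpha>0$. Then there are $c,c'>0$ such that $\|d\|_\infty\le c'\sqrt\alpha$ implies

$$\|x(k)\|\le c\mu^k\|x(0)\|+c\sqrt\alpha.$$

Both bounds hold for all $k$, all initial data, and all switching signals with dwell time $\bar\tau$. The constants depend on the set of modes.

**Proof.** Write $\bar d=\|d\|_\infty$. For $\delta\le1$, there is $b\ge1$ such that

$$\|x(k+1)\|\le b\|x(k)\|+\bar d.\tag{16}$$

Choose norms $|\cdot|_i$ in which the matrices $A_i+B_iK_i^{\rm lqr}$ are contractions. Take $c_0$ with $c_0^{-1}\|x\|\le|x|_i\le c_0\|x\|$. There are $q\in(0,1)$ and $0<\bar\delta<\min\{1,\kappa-\max_i\|K_i^{\rm lqr}\|\}$ such that

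$$|x(j)|_i\le q|x(j-1)|_i+c_0\bar d\tag{17}$$

whenever $\sigma(j-1)=i$, $\delta\le\bar\delta$, and $\|K(j-1)-K_i^{\rm lqr}\|\le\bar\delta$.

Set $\theta=q^{T+h}/(c_0^2b^h)$. Take $\gamma$ from Lemma 3.4, and take $\omega$ from Lemma 3.5 with $\beta=\bar\delta$.

- In case (i), require $\alpha_0\le\omega\gamma^2$, and put $\varrho=\bar d\max\{1/\gamma,\sqrt{T/(\omega\alpha_0)}\}$.
- In case (ii), require $\bar d\le\sqrt{\omega\alpha/T}$, and put $\varrho=\max\{\bar d,\sqrt{\alpha/\omega}\}/\gamma$.

*Step 1: Decay between switches.* Let mode $i$ be active on $[t_0,t_1)$, and let $t_0+T+h\le j\le t_1$. Let $k$ be the last update before $j$, so that $k-T\ge t_0$.

Suppose first that $\|x(k)\|>\max\{\theta\|x(k-T)\|,\varrho\}$. Then Lemma 3.4 applies. The disturbance matrix of the window satisfies $\|D\|^2\le T\bar d^2$, so Lemma 3.5 applies as well. Saturation is inactive, and (17) holds.

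Otherwise, (16) gives

$$|x(j)|_i\le q^{T+h}|x(k-T)|_i+c_0b^h(\varrho+h\bar d).$$

In either case, some $j'\in[t_0,j)$ satisfies

$$|x(j)|_i\le q^{j-j'}|x(j')|_i+c_0b^h(\varrho+h\bar d).$$

Iterate this inequality until the index falls below $t_0+T+h$, and then use (16). With $c_1=c_0^2(b/q)^{T+h}$ and a constant $c_2$, this yields

$$\|x(j)\|\le c_1q^{j-t_0}\|x(t_0)\|+c_2(\varrho+\bar d),\qquad t_0\le j\le t_1.\tag{18}$$

*Step 2: Decay across switches.* Fix $\mu\in(q,1)$, and choose $\bar\tau$ with $c_1(q/\mu)^{\bar\tau}\le1$. Applying (18) on successive dwell intervals gives

$$\|x(k)\|\le c_1\mu^k\|x(0)\|+c_3(\varrho+\bar d)$$

for a constant $c_3$. Substituting $\varrho$ proves both statements. ∎

**Remark 3.2 (Relative to Liu et al., 2023).** Theorems 3.1 and 3.2 turn the concern raised in that paper into an instability result. They also show that checking (3) is no protection, because (3) holds throughout the growth. They do not contradict its main theorem, whose controller opens the loop. Theorem 3.3 shows that the $N$ open-loop steps and the switch detector can be replaced by holding each gain for $n+1$ steps. The price is that the SDP is solved periodically, even when no switch occurs.

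**Remark 3.3 (Scope).** The lower bounds concern the class (4)–(5). They do not cover dither chosen online as in Rotulo et al. (2022), or dither that is nonzero at the origin or too large for the saturated gain to cancel. They also do not cover other design programs, or rules that reject an update on the basis of its optimal cost or of $\underline\sigma(W_k)$. For $2\le m\le n$, we have shown that $n+1$ cannot be lowered to $n$. Holding times with both $h<m$ and $h\le n$ are left open.

## 4 Example

The two bounds meet on a fixed system in every dimension. Let $m=1$, and consider the two controllable modes $(A_\chi,\mathbf e_1)$, $\chi=\pm1$, given by

$$A_\chi\mathbf e_i=2\mathbf e_{i+1}\quad(i<n),\qquad A_\chi\mathbf e_n=2\chi\mathbf e_1.$$

**Corollary 4.1.** For this system, consider the controllers (4)–(5) under Assumptions 2.2–2.3, with $\kappa=2$ and $\delta<2/\sqrt n$. Some choice of $(T,\epsilon,g,a)$ is ISpS at some positive noise level, for some dwell time, if and only if $h\ge n+1$.

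**Proof.** For both modes, the Riccati equation has a diagonal solution. Its entries are the positive solution of

$$s_i=1+4s_{i+1}\quad(i<n),\qquad s_n=1+\frac{4s_1}{1+s_1}.$$

The LQR gains are $-2\chi\frac{s_1}{1+s_1}\mathbf e_n'$, which have norm less than $2$. For $h\ge n+1$, Theorem 3.3 therefore applies.

Now let $h\le n$. We have $A_\chi^n=\chi2^nI$, so (7) holds with $K_0=0$ and $\xi=\mathbf e_1$. Then $C=I$ and $\kappa_*=\sqrt n\,\delta<2$. If the dither is not eventually zero, Theorem 3.2 applies to one of the two modes.

If the dither is eventually zero, keep the state at zero until a time $j_0\ge T$ from which $\epsilon$ vanishes. The gain $K=K(j_0-1)$ does not depend on the active mode. By induction and Lemma 2.1(iii), all later windows satisfy $U_k=KX_k$, and the gain never changes. Moreover,

$$|\det(A_\chi+\mathbf e_1K)|=2^{n-1}|2\chi+K\mathbf e_n|\ge2^n$$

for at least one sign $\chi$. In that mode, a single arbitrarily small disturbance can make the state diverge. ∎

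## 5 Conclusions

Under sliding-window SDP control with pre-designed dither of at most state-proportional size, small noise can select the gain and use it to cancel the dither. This happens for every controllable plant when $m\le h\le n$, provided that the dither excites all inputs and the saturation level is large enough. Holding the gain for $n+1$ steps removes the mechanism and, with suitable tuning and slow switching, gives exponential input-to-state stability. The remaining multi-input cases, and dither of constant amplitude, are open.

## Appendix A

### A.1 Proof of Lemma 2.1

Put $G=QP^{-1}$ and $\Gamma=\alpha I+U'U$. After eliminating $L$ and $V$, problem (1) becomes

$$\min\ \operatorname{tr}\big(P(I+G'\Gamma G)\big)\quad\text{subject to}\quad XG=I,\quad P\succeq I+(X^+G)P(X^+G)',\quad P\succeq I.$$

This proves (i). Since $K^*=UG$, it also proves (iii). If $G$ is feasible for given data, then $G(XG)^{-1}$ is feasible for all nearby data $(X,X^+)$, which proves openness.

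Let the columns of $E$ be a basis of $\ker X$ with $E'\Gamma E=I$. Put

$$G_0=\Gamma^{-1}X'(X\Gamma^{-1}X')^{-1}.$$

The right inverses of $X$ are the matrices $G=G_0+E\Theta$. They satisfy $G'\Gamma G=G_0'\Gamma G_0+\Theta'\Theta$. The problem is thus the LQR problem for the pair $(\mathsf A,\mathsf B)=(X^+G_0,X^+E)$, with state weight $\mathsf Q=I+G_0'\Gamma G_0$ and input weight $I$. A related view of noise as an extra input appears in Zeng et al. (2024).

We use standard Riccati theory (Lancaster and Rodman, 1995). For a stabilizable pair and $\mathsf Q\succ0$, the equation

$$S=\mathsf Q+\mathsf A'(S^{-1}+\mathsf B\mathsf B')^{-1}\mathsf A\tag{19}$$

has a unique positive definite solution, which depends continuously on the coefficients. The unique optimal feedback is $\Theta=-\mathsf B'(S^{-1}+\mathsf B\mathsf B')^{-1}\mathsf A$. Hence

$$K^*=UG_0-UE\mathsf B'(S^{-1}+\mathsf B\mathsf B')^{-1}\mathsf A.\tag{20}$$

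Locally, $E$ can be chosen continuously in the data, so (ii) follows. ∎

### A.2 Proof of Lemma 3.1

In the notation of A.1, $\mathsf A=\Lambda+RG_0$ and $\mathsf B=RE$. Near the reference point, $\mathsf A$ is invertible and $\|\mathsf A^{-i}\|\le cq^i$ for fixed $c$ and $q<1$. Equation (19) gives

$$S^{-1}\preceq\mathsf A^{-1}(S^{-1}+\mathsf B\mathsf B')(\mathsf A^{-1})'.$$

By iteration,

$$S^{-1}\preceq\sum_{i\ge1}\mathsf A^{-i}\mathsf B\mathsf B'(\mathsf A^{-i})'.$$

Since $\|E\|^2\le1/\alpha$, it follows that $S^{-1}+\mathsf B\mathsf B'=O(\|R\|^2)$.

From $\Pi=E(E'E)^{-1}E'$ we get $\Pi\Gamma EE'=\Pi$. Multiplying by $U$ gives $(\alpha I+U\Pi U')UEE'=U\Pi$. By (20), equivalence (6) therefore holds with

$$H=(\alpha I+U\Pi U')(UG_0-\bar K)\,\mathsf A^{-1}(S^{-1}+\mathsf B\mathsf B').$$

This function is continuous on the feasible data and is $O(\|R\|^2)$. ∎

### A.3 Proof of Lemma 3.2

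We first choose $e$ so that:

- (a) for $1\le l<p$, the last $m$ columns of $Z_l$ are independent;
- (b) for $n\le l<p$, the first $m$ columns of $Z_l$ are independent.

Each condition asks that a polynomial in $e$ be nonzero. If none of these polynomials vanishes identically, all the conditions hold together at points arbitrarily close to $e=0$.

For (a), the last $m$ inputs in the window are free because $h\ge m$. They enter the last $m$ columns of $Z_l$ through the lower right $m\times m$ block of $\bar\Pi_l$. The first $n$ columns of $\bar X_l$ form a basis, so no nonzero vector in its row space is supported on the last $m$ positions. The block is therefore positive definite, and the last $m$ columns of $Z_l$ can be given any value.

For (b), the last $n$ inputs are free. They enter the first $m$ columns of $Z_l$ through the matrix

$$-X_{\rm last}'(\bar X_l\bar X_l')^{-1}X_{\rm first},$$

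where $X_{\rm last}$ and $X_{\rm first}$ are the last $n$ and the first $m$ columns of $\bar X_l$. This matrix has rank $m$ because $m\le n$. Hence those columns of $Z_l$ can also be given any value.

By (P2), $Z_0$ has rank $m$. For $l\ge1$, the last $m$ positions of window $l$ belong to no earlier window. Condition (a) and forward substitution now prove (i).

For (ii), fix $l$ and take $v\in\ker Z_l$, a space of dimension $T-m$. Extend $v$, linearly in $v$, to a sequence $\rho$ with $\rho_l=v$ as follows. Use (a) to satisfy $Z_i\rho_i=0$ for $i>l$, in increasing order. Use (b) to satisfy it for $n\le i<l$, in decreasing order. Set all unused entries to zero.

The remaining equations have $i<n$ and impose at most $mn$ linear conditions on $v$. Thus the restrictions of the kernel to window $l$ form a space of dimension at least

$$T-m-mn\ge N-1+n>n=\dim\ker\bar\Pi_l.$$

For each $l$, the condition $\bar\Pi_l\rho_l=0$ therefore defines a proper subspace of the kernel. A real vector space is not a finite union of proper subspaces, which proves (ii). ∎

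### A.4 Proof of Lemma 3.3

Take $e$ and $\rho$ from Lemma 3.2. For $l<p$, define $\bar K_l$ on the basis $z(k_l),\dots,z(k_l+n-1)$ by

$$(\bar K_l-K_0)z(j)=\begin{cases}e(j)-\epsilon(j)g(\|z(j)\|),&k_l\le j<k_l+h,\\0,&k_l+h\le j<k_l+n.\end{cases}$$

This is possible because $h\le n$. By (7), the normalized basis vectors are the columns of $C$ up to order and sign. Hence

$$\|\bar K_l\|\le\|K_0\|+\sqrt n\,\Big(\delta+\max_j\frac{\|e(j)\|}{\|z(j)\|}\Big)\|C^{-1}\|.$$

Choose $e$ so small that $\|e\|_\infty\le\beta/2$ and $\|\bar K_l\|\le\kappa_*(K_0,\xi)+\beta<\kappa$.

For small $r$, define a *candidate* trajectory. Its states are given by (9). Its inputs before $k_0$ are those of the controller, and on $[k_l,k_{l+1})$ they are given by (4) with the gain $\bar K_l$. By (P1), the candidate is continuous in $r$. At $r=0$ it equals $(\bar u,z)$.

Let $U_{(l)}$, $X_{(l)}$, $\Pi_{(l)}$, and $R_{(l)}$ be the candidate's matrices at $k_l$. The columns of $R_{(l)}$ are the vectors $r(j)$. By Lemma 3.2(i), applied to each coordinate of $r$, the linear map

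$$\mathcal Lr=(Z_lR_{(l)}')_{l<p}$$

has a linear right inverse $\mathcal L^\dagger$. The sequence $r^0(j)=\rho(j)\xi$ satisfies $\mathcal Lr^0=0$. Consider

$$r=t\,(r^0+\mathcal L^\dagger y),\qquad t>0,\quad\|y\|\le y_0.$$

For $G=X_{(l)}^\dagger+\Pi_{(l)}\Theta$, we have

$$X^+G=\Lambda+R_{(l)}X_{(l)}^\dagger+R_{(l)}\Pi_{(l)}\Theta.$$

As $(t,y)\to0$, the pair $(\Lambda+R_{(l)}X_{(l)}^\dagger,\ R_{(l)}\Pi_{(l)}/t)$ tends to $(\Lambda,\ \xi\rho_l'\bar\Pi_l)$. The limit is controllable by (7) and Lemma 3.2(ii). We can therefore fix $y_0>0$ such that all $p$ SDPs are feasible for all $\|y\|\le y_0$ and all small $t>0$.

Let $H_l$ be the function from Lemma 3.1 for the reference data at $k_l$ and the target $\bar K_l$. Define

$$\Phi_t(y)=t^{-1}\big(U_{(l)}\Pi_{(l)}R_{(l)}'-H_l\big)_{l<p}.$$

This map is continuous on the ball $\|y\|\le y_0$. As $t\to0$, we have $U_{(l)}\Pi_{(l)}\to Z_l$ and $H_l=O(t^2)$, uniformly on the ball. Since $\mathcal Lr=ty$, it follows that $\Phi_t(y)\to y$ uniformly.

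For all small $t$, the map $y\mapsto y-\Phi_t(y)$ thus sends the ball into itself. Brouwer's fixed point theorem gives $y$ with $\Phi_t(y)=0$.

For this $r$, Lemma 3.1 shows that the candidate's SDP at $k_l$ returns $\bar K_l$, which saturation leaves unchanged. By induction on $l$, the candidate is the actual closed-loop trajectory. Finally, take $t$ small enough. Then $\|r\|_\infty\le\beta$, and (11) holds because $u(j)-K_0x(j)\to e(j)$. Condition (3) holds because $\bar X_l$ has rank $n$ and $Z_l$ has rank $m$. ∎

### A.5 Proof of Lemma 3.4

Suppose that the claim fails along a sequence $\gamma\to0$. Divide the states, inputs, and disturbances in each offending window by $\|x(k)\|$. The first state then has norm at most $1/\theta$. The gains are bounded by $\kappa$, so all the scaled signals are bounded.

Pass to a subsequence along which the signals and gains converge, while the mode $(A,B)$ and the residue of $k$ modulo $mh$ are constant. The limit is a noise-free trajectory of (4) and (15) whose gain is constant between updates. It has $\|x(k)\|=1$. None of its states is zero, since a zero state would remain zero. Its matrix $W_k$ is rank deficient, so

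$$\eta'u(j)+\zeta'x(j)=0\tag{21}$$

on the window, for some $(\eta,\zeta)\ne0$.

If $\eta=0$, let $t\le n$ be the least positive integer with $\zeta'A^{t-1}B\ne0$, which exists by controllability. Then

$$0=\zeta'x(j+t)=\zeta'A^{t-1}Bu(j)+\zeta'A^tx(j),\qquad k-T\le j\le k-1-t.$$

In either case, a relation of the form (21) with $\eta\ne0$ holds on $[k-T,k-1-n]$. This interval contains the $m$ complete blocks that start at $k-(m+1)h,\dots,k-2h$.

Consider one such block, with starting time $j$ and gain $K$. Put $F=A+BK$. Then $x(j+i)=F^ix(j)$ for $0\le i\le n$, and (21) gives

$$(\eta'K+\zeta')F^ix(j)=0,\qquad 0\le i<n.$$

By the Cayley–Hamilton theorem, this also holds for $i=n$. Equation (21) at time $j+n$ then gives $\eta'\epsilon(j+n)\|x(j+n)\|=0$. The pulses of the $m$ blocks span $\mathbb R^m$, so $\eta=0$, a contradiction. ∎

### A.6 Proof of Lemma 3.5

There are finitely many modes, so it suffices to consider a sequence of admissible data for one mode $i$ with $\omega\to0$. Let $J_i$ be the optimal LQR cost of that mode.

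The matrix $\tilde G=W^\dagger[(K_i^{\rm lqr})'\ I]'$ satisfies

$$X\tilde G=I,\qquad U\tilde G=K_i^{\rm lqr},\qquad\alpha\|\tilde G\|^2=O(\omega),\qquad\|D\tilde G\|=O(\omega).$$

Hence $X^+\tilde G\to A_i+B_iK_i^{\rm lqr}$. The SDP is eventually feasible, with value at most $J_i+o(1)$.

Let $(G,P)$ be optimal. Since $P\succeq I$, the quantities $P$, $K^*$, and $\alpha\|G\|^2$ are bounded. In particular, $\|DG\|^2\le\omega\alpha\|G\|^2\to0$. Every limit point $(K,P)$ of $(K^*,P)$ therefore satisfies $P\succeq I$ and

$$P\succeq I+(A_i+B_iK)P(A_i+B_iK)',\qquad\operatorname{tr}P+\operatorname{tr}(KPK')\le J_i.$$

Thus $K$ is stabilizing and has LQR cost at most $J_i$. Uniqueness of the LQR gain gives $K=K_i^{\rm lqr}$. ∎
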